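\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Statistical Price of Differentiating Martingale Loss Minimizers in the Optimal Dividend Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration for the entropy-regularized optimal dividend problem needs the derivative of a value function, whereas the martingale loss fits the function itself. We determine what is lost by differentiating the fit. Suppose that $n$ surplus trajectories are observed continuously. On a compact interval of positive surplus levels, let the drift range over a $C^\beta$ ball, $\beta\ge1$, and let the policy be smooth with nonconstant value. For \emph{every} function class and penalty chosen in advance, convex or not, minimizers of the penalized martingale loss have worst-case $H^1$ error at least of order $n^{-(\beta+1)/(2\beta+3)}$. When the loss and the error are confined to that interval, splines attain this order. In contrast, a second network trained on a drift-free loss estimates the derivative there with error $O(n^{-1/2})$ plus approximation error, for any bounded drift and any uniformly bounded classes. The separation carries over to policy iteration on the interval, with $n$ fresh trajectories per step and bounded derivative estimates. The suboptimality of two consecutive policies plus the squared error of the reported value has a worst-case floor of order $n^{-(2\beta+2)/(2\beta+3)}$ with one network, and reaches the optimal order $1/n$ with two sufficiently rich networks.
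\end{abstract}

\noindent{\it 2020 AMS Mathematics subject classification:} 93E35, 93E20, 62G20, 62M05, 91G50.

\section{Introduction}

In de Finetti's problem \cite{dF}, a company chooses its dividends so as to maximize their expected discounted sum until ruin. For a Brownian surplus with known coefficients, the solution was given by Asmussen and Taksar \cite{AT}. Bai, Gamage, Ma and Wang \cite{BGMW} treat an unknown and possibly state-dependent drift by reinforcement learning, in the entropy-regularized framework of \cite{WZZ}. Their scheme alternates two steps. \emph{Policy evaluation} rests on the \emph{martingale loss} of Jia and Zhou \cite{JZ}, which is the least squares regression of realized returns on the visited states. The \emph{policy update} inserts the derivative of the value function into a Gibbs density. With exact evaluation, such iterations converge \cite{BGMW,HWZ}.

The obvious way to obtain the derivative is automatic differentiation of the fitted network. A central point of \cite{BGMW} is that one should train a second network instead. The reason given is that the martingale loss controls an $L^2$ error and not an $H^1$ error, and experiments support the advice. Ma, Wang, Zhang and Zhou \cite{MWZZ} make the same point and show a numerical example in which policy iteration with automatic differentiation diverges. This leaves a basic question. Differentiating a suitably regularized least squares fit is rate optimal in ordinary nonparametric regression. Can a good architecture or regularizer remove the difficulty here too, or does it lie in the martingale loss itself?

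Earlier work does not decide this. For finite Markov chains, Cheikhi and Russo \cite{CR} compare Monte Carlo regression with temporal difference learning, and find that the latter can gain most for differences of values. There both methods have the same rate in the sample size. For diffusions, Mou proves $H^1$ upper bounds for least squares temporal difference learning \cite{Mou1} and analyzes a Sobolev-norm method with general function classes \cite{Mou2}. Direct learning of value gradients was proposed in, e.g., \cite{Fair,DKM}. The lower bounds for least squares in \cite{BM,Chat,KR} concern a given class in a regression model. We know of no lower bound for the martingale loss that holds for all classes and regularizers at once.

We show that the difficulty lies in the loss. Suppose that $n$ trajectories are observed continuously, and that the drift ranges over a $C^\beta$ ball, $\beta\ge1$, on a compact interval $I\subset(0,\infty)$. Put
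\begin{equation}\label{epsn}
\eps_n=n^{-\frac{\beta+1}{2\beta+3}} .
\end{equation}
Our main result, Theorem \ref{lower}, concerns a policy that is smooth on $I$ and has nonconstant value there. Whatever class and penalty are chosen in advance, minimizers of the penalized martingale loss have worst-case $H^1$ error at least of order $\eps_n$. This covers networks of any width, depth and activation, and it survives selection among a small power of $n$ such choices. The loss and the error may both be taken on $I$ or both on the whole half-line. In the first case splines attain the bound (Theorem \ref{sharp}).

The same data allow a better rate. We give a loss for a second network that does not involve the drift and accounts exactly for ruin. For any bounded drift and any uniformly bounded classes, its minimizer estimates the derivative on $I$ with error $O(n^{-1/2})$ plus approximation error. No measure of the size of the classes enters (Theorem \ref{twonet}). The rate $n^{-1/2}$ itself is natural for scalar diffusions in view of \cite{Mou1} and of local time estimators \cite{Kut,CDS}. Theorems \ref{floor} and \ref{PI} transfer the separation to policy iteration on $I$, with fresh samples and bounded derivative estimates. For $C^1$ drifts, the error floor is of order $n^{-4/5}$ with one network, while two networks reach $n^{-1}$.

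Since the data do contain the missing information, the lower bound cannot come from a testing argument. We use instead the classical monotonicity of minimizers: when the optimality inequalities of two samples are added, the penalty cancels. We construct two samples, from two different drifts, whose Monte Carlo noises nearly agree except for a component that points each sample toward the value function of the other. No monotone rule can be accurate on both. The construction combines Assouad's hypercube (see \cite{Tsy}) with the central limit theorem of Zhai \cite{Zhai}. It applies to minimizers in the sense of Definition \ref{fit}. We make no claim about arbitrary early-stopped training, or about discretely observed paths.

In \S2 we formulate the problem. In \S3 we collect estimates on the value function and on the noise in the martingale loss. Policy evaluation with one network is studied in \S4, and with two in \S5. In \S6 we turn to the policy update. Two technical proofs are in the Appendix.

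\section{Preliminaries and Problem Formulation}

Fix a volatility $\sigma>0$, a discount rate $c>0$, a temperature $\lambda>0$ and a maximal dividend rate $a>1$. The drift $\mu$ is a bounded Borel function on $\R_+=[0,\infty)$. The Gibbs densities of \cite{BGMW} are
\[
\pi_z(w)=\exp\Big(\frac{w(1-z)-F(z)}{\lambda}\Big),\quad w\in[0,a],\qquad
F(z)=\lambda\ln\int_0^a e^{w(1-z)/\lambda}dw,\quad z\in\R .
\]
The function $F$ is smooth and $F''>0$. The mean dividend rate under $\pi_z$ is $-F'(z)\in(0,a)$, and the regularized reward rate is $\int_0^a(w-\lambda\ln\pi_z)\pi_z\,dw=F(z)-zF'(z)$.

The networks in \cite{BGMW} are trained on a compact range of positive surplus levels. Accordingly, we fix $I=[\ell_0,\ell_1]$ with $0<\ell_0<\ell_1$, and an initial state $x_0\in I$. A \emph{policy} is a bounded Borel function $p$ on $I$, extended outside $I$ by one fixed bounded Borel function $p_{\rm out}$. It uses the density $\pi_{p(x)}$ at surplus $x$. Bounds on $p$ always refer to $I$. The exploratory surplus and the reward rate are given by
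\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma dW_t,\qquad b=\mu+F'(p),\qquad r=F(p)-pF'(p).
\end{equation}
With the ruin time $\tau=\inf\{t:X_t\le0\}$, we set
\[
J^p(x)=\E_x\int_0^\tau e^{-ct}r(X_t)dt,\qquad V=\sup_pJ^p,\qquad \Gap(p)=V(x_0)-J^p(x_0).
\]
More generally, a \emph{model} is any pair $(b,r)$ of bounded Borel functions. We write $J$ for its value function and $\mathcal Av=\frac{\sigma^2}2v''+bv'$ for its generator.

The \emph{training domain} $\D$ is either $I$ or $\R_+$. We denote by $\ip\cdot\cdot$ and $\|\cdot\|_0$ the inner product and norm of $L^2(\D)$, and by $\|\cdot\|_1$ the norm of $H^1(\D)$. The dual norm is $\|\zeta\|_{-1}=\sup\{\ip\zeta g:\|g\|_1\le1\}$. In one dimension,
\begin{equation}\label{sob}
\|g\|_\infty\le C\|g\|_1,\qquad \|gh\|_1\le C\|g\|_1\|h\|_1,\qquad \|\zeta\|_{-1}\le C\|\zeta\|_{L^1}.
\end{equation}
Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They never depend on the sample size, the function classes or the penalties.

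A \emph{sample} consists of $n$ independent paths of $X$, started at $x_0$ and observed on $[0,\tau)$. A bar denotes the average of a path functional over the sample. The return from time $t$ is $Y_t=\int_t^\tau e^{-c(s-t)}r(X_s)ds$. The empirical martingale loss is
\begin{equation}\label{ML}
ML_n(f)=\frac1n\sum_{k=1}^n\int_0^{\tau^k}e^{-2ct}\big|f(X^k_t)-Y^k_t\big|^2\one_\D(X^k_t)\,dt .
\end{equation}
For $\D=\R_+$ this is, up to a factor $\frac12$, the sample version of the loss in \cite[\S5]{BGMW}.

For $\nu>0$ let $L_\nu$ be the discounted occupation density of a path, so that $\int L_\nu\phi=\int_0^\tau e^{-\nu t}\phi(X_t)dt$. We write $L=L_{2c}$ and $\rho=\E_{x_0}L$. The \emph{Monte Carlo noise} of a path is the function $\xi$ on $\D$ defined by
\[
\ip\xi\phi=\int_0^\tau e^{-2ct}\phi(X_t)\big(Y_t-J(X_t)\big)dt,
\]
where functions on $\D$ are extended by zero. Then $|\xi|\le CL$ and $\|L\|_{L^1}\le1/(2c)$. For bounded $f$,
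\begin{equation}\label{expand}
ML_n(f)=\ip{\bar L}{(f-J)^2}-2\ip{\bar\xi}{f-J}+ML_n(J).
\end{equation}

Our results on a single network use the following class of drifts.

\begin{assum}\label{drifts}
Let $\beta\ge1$ and $\delta>0$, and let $\mu_0$ be a bounded Borel function that is $C^\infty$ on $I$. The drift belongs to the H\"older ball
\[
\mathcal M_\beta=\{\mu:\ \mu=\mu_0\text{ outside }I,\ \|\mu-\mu_0\|_{C^\beta(I)}\le\delta\}.
\]
\end{assum}

\begin{defn}\label{fit}
A \emph{penalty} is any deterministic map $\Omega$ from the locally absolutely continuous functions on $\D$ to $(-\infty,\infty]$. Such a function $f$ is an \emph{$\Omega$-fit} if $\Omega(f)<\infty$ and
\[
ML_n(f)+\Omega(f)\le ML_n(\tilde f)+\Omega(\tilde f)+n^{-5/4}\qquad\text{whenever }\|\tilde f-f\|_1\le\eps_n .
\]
An \emph{ML-estimator} consists of a list of at most $n^{1/(30(2\beta+3))}$ penalties $\Omega_i$, a random index $\hat\imath$, and a random $\Omega_{\hat\imath}$-fit $\hat f$. The list may depend on $n$ and $\mathcal M_\beta$, but not on the true drift or on any data.
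\end{defn}

Minimization over a class is the case where $\Omega$ is $0$ on the class and $\infty$ elsewhere. A network $f_w$ with a weight penalty ${\rm pen}(w)\ge0$ corresponds to $\Omega(f)=\inf\{{\rm pen}(w):f_w=f\}$. Every global minimizer is an $\Omega$-fit, and so is a function that is optimal only in the shrinking $H^1$ ball of radius $\eps_n$ around it. The index $\hat\imath$ may be chosen by validation or by any other rule.

\section{The Value Function and the Monte Carlo Noise}

We begin with some standard facts on scalar diffusions. Let $G_\nu(x,y)=\E_xL_\nu(y)$ be the Green function.

\begin{lem}\label{green}
Let $|b|\le K$ and $\nu\in\{c,2c\}$. The following hold with constants depending only on $K,\sigma,c$ and $I$.

(i) For bounded Borel $\phi$, the function $v=\int G_\nu(\cdot,y)\phi(y)dy$ is the unique solution in $W^{2,\infty}(\R_+)$ of $\mathcal Av-\nu v=-\phi$, $v(0)=0$. Moreover $\|v\|_{W^{2,\infty}}\le C\|\phi\|_\infty$.

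(ii) $G_\nu\le C$. On $I\times I$, the function $G_\nu$ is $C$-Lipschitz and at least $\kappa$.

(iii) $\E_{x_0}L_\nu(y)^2\le Ce^{-\kappa y}$ for all $y>0$.

(iv) If $h\ge0$ vanishes outside $I$, then $\E_x\big(\int_0^\tau h(X_t)dt\big)^k\le k!\,(C\|h\|_{L^1})^k$ for all $x$ and all integers $k\ge1$.
\end{lem}

\begin{proof} See the Appendix. \end{proof}

Let $B(z,y)=F(z)-F(y)-F'(y)(z-y)\ge0$. On bounded sets, $B(z,y)$ is comparable to $|z-y|^2$. By \eqref{sde} and Lemma \ref{green}(i),
\begin{equation}\label{ode}
\tfrac{\sigma^2}2(J^p)''+\mu (J^p)'+F((J^p)')-B((J^p)',p)-cJ^p=0 .
\end{equation}
We write $G^p_c$ for the Green function under the policy $p$. Part (ii) of the next lemma is the usual performance difference identity (cf. \cite{KL}).

\begin{lem}\label{control}
For every $K$ there is $R_0$ such that the following hold when $|\mu|\le K$ and $R\ge R_0$. The constants may depend on $R$, and depend on $\mu$ only through $K$.

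(i) If $|p|\le R$, then $J^p$, $(J^p)'$ and $(J^p)''$ are bounded by $R$.

(ii) For any two policies $p,q$,
\[
J^q(x)-J^p(x)=\int_IG^q_c(x,y)\big[B((J^p)',p)-B((J^p)',q)\big](y)\,dy .
\]

(iii) There is a policy $p^*$ with $|p^*|\le R_0$ and $p^*=(J^{p^*})'$ on $I$. Any policy with the latter property has value $V$. If $|p|\le R$, then
\begin{equation}\label{gapbound}
\|p-V'\|_{L^2(I)}^2+\|V-J^p\|_{H^1(I)}\le C\Gap(p).
\end{equation}
\end{lem}

\begin{proof}
(i) The entropy of $\pi_z$ lies between $-\ln\max\pi_z$ and $\ln a$, and $\max\pi_z\le1/a+|1-z|/\lambda$. Hence $|r|\le C(1+\ln(1+R))$. Since $|b|\le K+a$ for every $R$, Lemma \ref{green}(i) gives the claim for large $R$.

(ii) Let $\mathcal A^q$ be the generator under $q$. By \eqref{ode}, $(c-\mathcal A^q)(J^q-J^p)$ equals the bracket, which vanishes outside $I$. Apply Lemma \ref{green}(i).

(iii) By (i), the map $p\mapsto(J^p)'|_I$ sends the ball of radius $R_0$ in $C(I)$ into a compact subset of that ball. It is continuous by (ii) and Lemma \ref{green}(i). Schauder's theorem gives a fixed point. For any fixed point $p^*$ and any policy $p$, (ii) gives
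\[
J^{p^*}(x)-J^p(x)=\int_IG^p_c(x,y)B(p^*,p)(y)\,dy\ge0 .
\]
Thus $J^{p^*}=V$. By Lemma \ref{green}(ii), $\Gap(p)\ge\kappa\int_IB(V',p)$, and both terms on the left of \eqref{gapbound} are at most $C\int_IB(V',p)$.
\end{proof}

The next lemma says that the Monte Carlo noise is exactly one derivative smoother than white noise.

\begin{lem}\label{noise}
In any model $\E\xi=0$. Furthermore:

(i) If $J$ is not constant, there is $C$, depending on the model, such that
\[
\ip g\phi^2\le C\|g\|_1^2\;\E\ip\xi\phi^2
\]
for all bounded Borel $\phi$ on $\D$ and all $g\in C_c^\infty((\ell_0,\ell_1))$.

(ii) Let $\D=I$, and let $(e_k)_{k\ge0}$ be the orthonormal cosine basis of $L^2(I)$. Then $\E\ip\xi{e_k}^2\le C(1+k)^{-2}$, where $C$ depends on the model only through bounds on $b$ and $r$.
\end{lem}

\begin{proof}
For $t\le\tau$ put
\[
M_t=e^{-ct}J(X_t)+\int_0^te^{-cs}r(X_s)ds,\qquad A_t=\int_0^te^{-cs}\phi(X_s)ds .
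\]
Then $M$ is a bounded martingale, $dM_t=\sigma e^{-ct}J'(X_t)dW_t$, and $M_\tau-M_t=e^{-ct}(Y_t-J(X_t))$. Integration by parts gives $\ip\xi\phi=\int_0^\tau(M_\tau-M_t)dA_t=\int_0^\tau A_t\,dM_t$. Hence $\E\xi=0$ and
\begin{equation}\label{iso}
\E\ip\xi\phi^2=\sigma^2\,\E\int_0^\tau A_t^2e^{-2ct}J'(X_t)^2dt .
\end{equation}

(i) Let $T$ be the hitting time of $y_0=\ell_0/2$. On $\{T<\infty\}$ we have $A_{T+t}=A_T+e^{-cT}A^\circ_t$, where $A^\circ$ is the same functional of the shifted path. That path is independent of $\mathcal F_T$. Keeping only the times after $T$ in \eqref{iso}, we get
\[
\E\ip\xi\phi^2\ge\kappa_0\inf_{z\in\R}\E\big[e^{-2cT}(A_T+ze^{-cT})^2\big],\qquad
\kappa_0=\sigma^2\E_{y_0}\int_0^\tau e^{-2ct}J'(X_t)^2dt>0 .
\]
For $x\ge y_0$ put $k(x)=\E_xe^{-2cT}$, and define the Doob transform $d\tilde\PP_x=k(x)^{-1}e^{-2cT}d\PP_x$. Under $\tilde\PP_x$ the time $T$ is finite, and up to $T$ the process $X$ is a diffusion with the locally bounded drift $\tilde b=b+\sigma^2k'/k$.

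Fix $z$. The function $v(x)=\tilde\E_x[A_T+ze^{-cT}]$ is locally in $W^{2,\infty}$ and solves
\[
\tfrac{\sigma^2}2v''+\tilde bv'-cv=-\phi\qquad\text{on }(y_0,\infty).
\]
Let $S\le T$ be the exit time from $(y_0,\ell_1+1)$. By the Markov property and It\^o's formula,
\[
\tilde\E_{x_0}[A_T+ze^{-cT}\,|\,\mathcal F_S]=A_S+e^{-cS}v(X_S)=v(x_0)+\sigma\int_0^Se^{-ct}v'(X_t)d\tilde W_t .
\]
The Green function of the process killed at $S$ is bounded below on $I\times I$. Therefore Jensen's inequality gives
\[
\tilde\E_{x_0}(A_T+ze^{-cT})^2\ge v(x_0)^2+\kappa\int_I|v'|^2\ge\kappa\|v\|_{H^1(I)}^2,
\]
with $\kappa$ independent of $z$ and $\phi$. On the other hand,
\[
|\ip g\phi|=\Big|\int_I\big(\tfrac{\sigma^2}2v'g'-\tilde bv'g+cvg\big)\Big|\le C\|v\|_{H^1(I)}\|g\|_1 .
\]
This proves (i).

(ii) The case $k=0$ is clear. For $k\ge1$ take $\phi=e_k$, $\Phi(x)=\int_0^x\phi$ and $U(x)=\int_0^x\Phi$. Then $\Phi$ vanishes outside $I$, and $|\Phi|+|U|\le C/k$. For $t\le\tau$, It\^o's formula gives
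\[
\tfrac{\sigma^2}2A_t=e^{-ct}U(X_t)-U(x_0)-\int_0^te^{-cs}(b\Phi-cU)(X_s)ds-\sigma\int_0^te^{-cs}\Phi(X_s)dW_s .
\]
So $\E A_{t\wedge\tau}^2\le C/k^2$, and \eqref{iso} finishes the proof.
\end{proof}

\section{Policy Evaluation --- One Network}

We first prove a lower bound for an abstract family of models. It will be used again in \S6.

Fix a reference model $(b_0,r_0)$ whose value $J_0$ is not constant, and a compact interval $I_0\subset(\ell_0,\ell_1)$. Choose $\psi\in C_c^\infty((0,|I_0|))$ with $\int\psi=0$ and $\int\psi^2=1$. Put
\[
m=\lfloor n^{1/(2\beta+3)}\rfloor,\qquad u=(mn)^{-1/2}.
\]
Since $\beta\ge1$,
\begin{equation}\label{scales}
n\ge m^5,\qquad \kappa m^{-\beta-2}\le u\le m^{-\beta-2}\le m^{-3},\qquad u^2\ge n^{-6/5},\qquad \eps_n/\sqrt2\le mu\le\eps_n .
\end{equation}
Divide $I_0$ into $m$ equal cells with left endpoints $y_j$, and let $\psi_j(x)=\psi(m(x-y_j))$. For $z\in\R^m$ write $\Psi(z)=\sum_jz_j\psi_j$ and $|z|_m^2=m^{-1}\sum_jz_j^2$. Let $\rho_0$ be the function $\rho$ of the reference model. Then
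\begin{equation}\label{bumps}
\ip{\Psi(z)}{\Psi(z')}=\frac{z\cdot z'}m,\qquad\|\Psi(z)\|_1\le Cm|z|_m,\qquad
\|\Psi(z)\|_{-1}+\|\rho_0\Psi(z)\|_{-1}\le\frac Cm|z|_m .
\end{equation}
The last bound follows by integration by parts, because $\int\psi=0$ and $\rho_0$ is Lipschitz on $I$.

For $\eta\in(0,1]$ and $\theta\in\{-1,1\}^m$ let $w_\theta=\eta u\Psi(\theta)$. We consider models $(b_\theta,r_\theta)$, with values $J_\theta$ and laws $\PP_\theta$, that agree with $(b_0,r_0)$ outside $I$ and satisfy
\begin{equation}\label{H}
\begin{gathered}
|b_\theta|+|r_\theta|\le K,\qquad\|b_\theta-b_0\|_0\le\frac Km,\qquad\|b_\theta-b_0\|_{-1}+\|r_\theta-r_0\|_0\le\frac K{m^2},\\
\|J_\theta-J_0-w_\theta\|_1\le\frac{Ku}m .
\end{gathered}
\end{equation}
In the next two results, constants may depend on $K$, $\psi$, $I_0$ and the reference model, but not on $\eta$ or $\theta$.

Let $n$ be large, and divide $\D\cap[0,m^{1/10}]$ into $d\le Cm^{17/10}$ intervals of length at most $m^{-8/5}$. Let $\Pi$ replace a function by its average on each of these intervals, and by zero beyond $m^{1/10}$. This operator is self-adjoint and is a contraction in $L^1$. By duality, Poincar\'e's inequality and \eqref{sob},
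\begin{equation}\label{proj}
\|\zeta-\Pi\zeta\|_{-1}\le m^{-8/5}\|\zeta\|_0+C\|\zeta\one_{(m^{1/10},\infty)}\|_{L^1}.
\end{equation}
Let $\mathcal N$ be the centered Gaussian law on the range of $\Pi$ whose covariance is that of $\Pi\xi$ in the reference model. This single law approximates the noise of all the models \eqref{H}.

\begin{lem}\label{coupling}
Assume \eqref{H}. For large $n$ and each $\theta$, a sample from the model $\theta$ can be coupled with $Z\sim\mathcal N$ so that
\[
\PP\big(\|\sqrt n\,\bar\xi-Z\|_{-1}>m^{-31/20}\big)\le Cm^{-1/10}.
\]
Moreover, $\PP_\theta(\|\bar L-\rho_0\|_{-1}>Cm^{-2})\le C/m$.
\end{lem}

\begin{proof} See the Appendix. \end{proof}

\begin{prop}\label{key}
There is $\eta_0>0$ such that the following holds for $\eta\le\eta_0$ and $n\ge n_0(\eta)$. Assume \eqref{H}, and let $\Omega$ be any penalty. For each $\theta$ let $S_\theta$ be an event, determined by the sample and by independent auxiliary randomness, on which there exists an $\Omega$-fit $f$ with $\|f-J_0-w_\theta\|_1\le\eta^2mu$. Then
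\[
2^{-m}\sum_\theta\PP_\theta(S_\theta)\le Cm^{-1/20}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: splitting the noise.} By Lemma \ref{noise}(i) and \eqref{bumps}, there is a constant $s>0$ such that, in the reference model,
\[
\sum_j\ip{\psi_j}\phi^2=\sup_{z\cdot z=1}\ip{\Psi(z)}\phi^2\le s^{-2}m\,\E\ip\xi\phi^2
\]
for all bounded $\phi$. Let $\gamma$ be a standard Gaussian vector in $\R^m$. Taking $\phi$ in the range of $\Pi$, we see that the covariance of $sm^{-1/2}\Pi\Psi(\gamma)$ is dominated by that of $\mathcal N$. Hence there is an independent centered Gaussian $Z^\circ$ with
\[
sm^{-1/2}\Pi\Psi(\gamma)+Z^\circ\sim\mathcal N .
\]

\emph{Step 2: two samples.} Let $\gamma^0,\gamma^1,\gamma^2$ be standard Gaussian vectors in $\R^m$, independent of each other and of $Z^\circ$. For $i=1,2$ put
\[
\theta^i={\rm sgn}(\gamma^0+\gamma^i),\qquad Z^i=sm^{-1/2}\,\Pi\Psi\Big(\frac{\gamma^0-\gamma^i}{\sqrt2}\Big)+Z^\circ,
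\]
with the sign taken coordinatewise. The vectors $\gamma^0+\gamma^i$ and $\gamma^0-\gamma^i$ are independent. So $\theta^i$ is uniform and is independent of $Z^i\sim\mathcal N$.

Given all these variables, draw two samples independently. The $i$-th is drawn from the conditional law of the sample given $Z=Z^i$, in the coupling of Lemma \ref{coupling} for $\theta^i$. Give each sample its own auxiliary randomness, and let $S^i$ be the event that $S_{\theta^i}$ occurs for the $i$-th sample. Given $\theta^i$ alone, that sample has law $\PP_{\theta^i}$. Thus $\PP(S^i)=2^{-m}\sum_\theta\PP_\theta(S_\theta)$. Given $(\gamma^0,Z^\circ)$, the two experiments are independent and identically distributed. Therefore
\begin{equation}\label{square}
\PP(S^1)^2\le\E\big[\PP(S^1\,|\,\gamma^0,Z^\circ)^2\big]=\PP(S^1\cap S^2).
\end{equation}

Let $z=(\gamma^1-\gamma^2)/\sqrt2$, so that $n^{-1/2}(Z^1-Z^2)=-su\,\Pi\Psi(z)$. The variables $z_j(\theta^1_j-\theta^2_j)$ are i.i.d.\ with mean $\sqrt{2/\pi}>1/2$. We use Chebyshev's inequality, Lemma \ref{coupling} and \eqref{proj}. For $n\ge n_0(\eta)$, outside an event of probability at most $Cm^{-1/10}$, they give
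\begin{equation}\label{good}
\begin{gathered}
\frac{z\cdot(\theta^1-\theta^2)}m\ge\frac12,\qquad|z|_m\le2,\qquad\|\bar L^i-\rho_0\|_{-1}\le Cm^{-2}\quad(i=1,2),\\
\|\bar\xi^1-\bar\xi^2+su\Psi(z)\|_{-1}\le Cum^{-21/20}\le\eta u/m .
\end{gathered}
\end{equation}
In view of \eqref{square}, it remains to show that \eqref{good} excludes $S^1\cap S^2$.

\emph{Step 3: monotonicity.} Suppose that \eqref{good}, $S^1$ and $S^2$ all hold, and let $f_1,f_2$ be the two fits. Write
\[
g=f_1-f_2=D+e,\qquad D=\eta u\Psi(\theta^1-\theta^2),\qquad h_i=f_1+f_2-2J_{\theta^i}.
\]
By \eqref{bumps} and \eqref{H}, for $n\ge n_0(\eta)$,
\begin{equation}\label{sizes}
\|D\|_0\le2\eta u,\qquad\|e\|_1\le2\eta^2mu,\qquad\|g\|_1+\|h_i\|_1\le C\eta mu .
\end{equation}
For small $\eta$ we have $\|g\|_1\le\eps_n$, so each fit may be compared with the other in Definition \ref{fit}. When we add the two inequalities, the penalty cancels:
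\begin{equation}\label{mono}
\Delta:=\big[ML^1_n(f_1)-ML^1_n(f_2)\big]-\big[ML^2_n(f_1)-ML^2_n(f_2)\big]\le2n^{-5/4}\le\eta^2u^2 .
\end{equation}
On the other hand, by \eqref{expand},
\[
\Delta=\ip{\bar L^1-\rho_0}{gh_1}-\ip{\bar L^2-\rho_0}{gh_2}-2\ip{\rho_0(J_{\theta^1}-J_{\theta^2})}g-2\ip{\bar\xi^1-\bar\xi^2}g .
\]
By \eqref{sob}, \eqref{good} and \eqref{sizes}, the first two terms have absolute value at most $Cm^{-2}(\eta mu)^2=C\eta^2u^2$. For the third, \eqref{bumps} and \eqref{H} give, once $m\ge1/\eta$,
\[
\|\rho_0(J_{\theta^1}-J_{\theta^2})\|_0\le C\eta u,\qquad\|\rho_0(J_{\theta^1}-J_{\theta^2})\|_{-1}\le Cu/m .
\]
We pair the first bound with $D$ and the second with $e$, and again obtain at most $C\eta^2u^2$. For the last term, \eqref{bumps}, \eqref{good} and \eqref{sizes} give
\[
-2\ip{\bar\xi^1-\bar\xi^2}g\ge2su\ip{\Psi(z)}D-2su\|\Psi(z)\|_{-1}\|e\|_1-\frac{2\eta u}m\|g\|_1\ge s\eta u^2-C\eta^2u^2 .
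\]
Thus $\Delta\ge(s\eta-C\eta^2)u^2$. This contradicts \eqref{mono} when $\eta$ is small.
\end{proof}

We can now state the main result of the paper.

\begin{thm}\label{lower}
Let Assumption \ref{drifts} hold, and let $\D=I$ or $\D=\R_+$. Let $p\in C^\infty(I)$ be a policy whose value under $\mu_0$ is not constant on $I$. There is $\kappa>0$ such that, for every sequence of ML-estimators $\hat f_n$ based on $n$ trajectories under $p$,
\[
\lim_{n\to\infty}\ \sup_{\mu\in\mathcal M_\beta}\PP_\mu\Big(\|\hat f_n-J^p\|_{H^1(\D)}\ge\kappa\,n^{-\frac{\beta+1}{2\beta+3}}\Big)=1 .
\]
\end{thm}

\begin{proof}
Take the model of $(\mu_0,p)$ as the reference. By \eqref{ode}, $J_0$ is smooth on $I$. Choose $I_0$ so that $J_0'$ does not vanish on it. For each fixed $t\ge0$ we have $\|w_\theta\|_{C^t}\le C\eta um^t$. In particular $|J_0'+w_\theta'|\ge\kappa$ on $I_0$ for large $n$. Set $\mu_\theta=\mu_0$ outside $I_0$, and
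\begin{equation}\label{mutheta}
\mu_\theta=\mu_0-\frac{\frac{\sigma^2}2w_\theta''+b_0w_\theta'-cw_\theta}{J_0'+w_\theta'}\qquad\text{on }I_0 .
\end{equation}
By the uniqueness in Lemma \ref{green}(i), the value of $p$ under $\mu_\theta$ is exactly $J_\theta=J_0+w_\theta$. By \eqref{scales},
\[
\|\mu_\theta-\mu_0\|_{C^\beta(I)}\le C\eta um^{\beta+2}\le C\eta,\qquad\|\mu_\theta-\mu_0\|_\infty\le Cm^2u\le C/m .
\]
Also $w_\theta''/J_\theta'=(w_\theta'/J_\theta')'+w_\theta'J_\theta''/(J_\theta')^2$, and $J_\theta''$ is uniformly bounded. Hence $\|\mu_\theta-\mu_0\|_{-1}\le Cmu\le Cm^{-2}$. Since $r_\theta=r_0$, condition \eqref{H} holds with $K$ independent of $\eta$.

Fix $\eta\le\eta_0$ so small that every $\mu_\theta$ lies in $\mathcal M_\beta$. Apply Proposition \ref{key} to each $\Omega_i$, with the events $\{\hat\imath=i,\ \|\hat f_n-J_\theta\|_1\le\eta^2mu\}$. There are at most $Cm^{1/30}$ penalties, so
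\[
2^{-m}\sum_\theta\PP_\theta\big(\|\hat f_n-J_\theta\|_1\le\eta^2mu\big)\le Cm^{1/30-1/20}\longrightarrow0 .
\]
The theorem follows with $\kappa=\eta^2/2$.
\end{proof}

For $\D=I$ the exponent is exact. Let $\mathcal S_m$ be the space of continuous piecewise polynomials of degree $\lceil\beta\rceil+1$ on the uniform partition of $I$ into $m$ cells. The symbol $O_\PP$ will mean boundedness in probability, uniformly over the drifts under consideration.

\begin{thm}\label{sharp}
Let Assumption \ref{drifts} hold, let $\D=I$, and let $p\in C^\infty(I)$. If $\hat f_n$ minimizes $ML_n$ over $\mathcal S_m$, then $\|\hat f_n-J^p\|_1=O_\PP(\eps_n)$.
\end{thm}

\begin{proof}
Write $J=J^p$. By \eqref{ode}, $J$ is bounded in $C^{\beta+2}(I)$, uniformly over $\mathcal M_\beta$. Let $\mathcal I$ be Lagrange interpolation onto $\mathcal S_m$. For $v\in H^1(I)$ and $g\in\mathcal S_m$, the standard interpolation and inverse estimates \cite[Ch.~4]{BS} read
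\begin{gather*}
m\|J-\mathcal IJ\|_0+\|J-\mathcal IJ\|_1\le Cm^{-\beta-1},\qquad m\|v-\mathcal Iv\|_0+\|\mathcal Iv\|_1\le C\|v\|_1,\\
\|g\|_1\le Cm\|g\|_0,\qquad\|g\|_\infty\le C\sqrt m\,\|g\|_0 .
\end{gather*}
Let $\zeta$ be the projection of $\bar\xi$ onto the span of $e_0,\dots,e_{m-1}$. Lemma \ref{noise}(ii) gives
\[
\E\|\zeta\|_1^2\le Cm/n=C(mu)^2,\qquad\E\|\bar\xi-\zeta\|_0^2\le C/(mn)=Cu^2 .
\]
Put $f^*=\mathcal I(J+\zeta/\rho)$. Since $\rho$ is Lipschitz and bounded below on $I$,
\[
\|f^*-J\|_1=O_\PP(mu),\qquad\|\bar\xi-\rho(f^*-J)\|_0=O_\PP(u).
\]
By Lemma \ref{green}(iii), $\|\bar L-\rho\|_0=O_\PP(n^{-1/2})$. As $m\le\sqrt n$, it follows that $\|\bar\xi-\bar L(f^*-J)\|_0=O_\PP(u)$.

Let $g=\hat f_n-f^*\in\mathcal S_m$. From $ML_n(\hat f_n)\le ML_n(f^*)$ and \eqref{expand},
\[
\big(\kappa-C\sqrt m\,\|\bar L-\rho\|_0\big)\|g\|_0^2\le\ip{\bar L}{g^2}\le2\ip{\bar\xi-\bar L(f^*-J)}g .
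\]
Hence $\|g\|_0=O_\PP(u)$ and $\|g\|_1=O_\PP(mu)$.
\end{proof}

\begin{rem}\label{bias}
Let $\D=I$, and suppose that the penalties do not change when a constant is added to $f$, as for a network with a free output bias. Comparing $\hat f_n$ with $\hat f_n\pm n^{-1/2}$ in \eqref{expand} gives
\[
|\ip{\bar L}{\hat f_n-J}-\ip{\bar\xi}1|\le Cn^{-1/2}.
\]
Also $\ip{\bar L}1\ge\kappa$ with probability tending to one. Thus $\|\hat f_n-J\|_1\le C\|\hat f_n'-J'\|_0+O_\PP(n^{-1/2})$. Since $n^{-1/2}=o(\eps_n)$, Theorem \ref{lower} then holds for the derivative error $\|\hat f_n'-J'\|_0$ alone.
\end{rem}

\section{Policy Evaluation --- Two Networks}

From now on $\D=I$. In this section we assume only that $|\mu|\le K$ and $|p|\le R$, with $R\ge R_0$, and we write $J=J^p$. We need a training target for $J'$ that involves only the values of $J$. For $y\in I$ and $v\in\R$ define the path functional
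\[
\Gamma(y,v)=\int_0^\tau e^{-ct}\big(r(X_t)-cv\big)\one_{\{X_t>y\}}dt-(Y_0-v)\one_{\{x_0>y\}} .
\]
It is affine in $v$, with $|\partial_v\Gamma|\le1$. The following identity is a form of the It\^o--Tanaka formula for $J(X_t\vee y)$.

\begin{prop}\label{tanaka}
For almost every $y\in I$,
\[
\tfrac{\sigma^2}2\,G_c(x_0,y)\,J'(y)=\E_{x_0}\Gamma(y,J(y)).
\]
\end{prop}

\begin{proof}
Let $\phi$ be bounded and vanish outside $I$. Put $v(x)=\int_0^x\phi(y)(J(x)-J(y))dy$. Then $v\in W^{2,\infty}(\R_+)$ and $v(0)=0$. Using $\mathcal AJ=cJ-r$, we find
\[
(c-\mathcal A)v(x)=\int_0^x\phi(y)\big(r(x)-cJ(y)\big)dy-\tfrac{\sigma^2}2\phi(x)J'(x).
\]
Represent $v(x_0)$ by Lemma \ref{green}(i), and use $\E_{x_0}Y_0=J(x_0)$. By Fubini's theorem, the two sides of the identity have the same integral against $\phi$.
\end{proof}

Given an estimate $f$ of $J$, we define the \emph{derivative loss} of a candidate $q$ by
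\begin{equation}\label{DL}
DL_n(q;f)=\frac1n\sum_{k=1}^n\Big[\frac12\int_0^{\tau^k}e^{-ct}(q^2\one_I)(X^k_t)\,d\langle X^k\rangle_t-2\int_Iq(y)\,\Gamma^k(y,f(y))\,dy\Big].
\end{equation}
It is computed from the observed paths and rewards. It involves neither $\mu$ nor $W$ nor $f'$.

Let $\mathcal V$ and $\mathcal Q$ be any nonempty classes of Borel functions on $I$ that are bounded by $R$. Let $\hat f$ minimize $ML_n$ over $\mathcal V$, and let $\hat q$ minimize $DL_n(\cdot\,;\hat f)$ over $\mathcal Q$. Both use the same sample, and both may miss the infimum by $1/n$.

\begin{thm}\label{twonet}
Uniformly over all Borel $\mu$ and $p$ with $|\mu|\le K$ and $|p|\le R$, and over all such classes,
\[
\E\|\hat f-J\|_0^2+\E\|\hat q-J'\|_0^2\le C\Big(\frac1n+\inf_{f\in\mathcal V}\|f-J\|_0^2+\inf_{q\in\mathcal Q}\|q-J'\|_0^2\Big).
\]
\end{thm}

\begin{proof}
Fix $f\in\mathcal V$, and put $e=\hat f-J$ and $e^\circ=f-J$. Since $|e|\le2R$ and $\rho\ge\kappa$ on $I$, \eqref{expand} gives
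\begin{align*}
\kappa\|e\|_0^2&\le\ip{\bar L}{e^2}+2R\|\bar L-\rho\|_0\|e\|_0\\
&\le\ip{\bar L}{(e^\circ)^2}+2\|\bar\xi\|_0\big(\|e\|_0+\|e^\circ\|_0\big)+\tfrac1n+2R\|\bar L-\rho\|_0\|e\|_0 .
\end{align*}
By Lemma \ref{green}, $\E\ip{\bar L}{(e^\circ)^2}\le C\|e^\circ\|_0^2$ and $\E\|\bar L-\rho\|_0^2\le C/n$. Young's inequality yields
\begin{equation}\label{oracle}
\E\|e\|_0^2\le C\big(\|e^\circ\|_0^2+\E\|\bar\xi\|_0^2+1/n\big).
\end{equation}
As $\E\xi=0$ and $|\xi|\le CL$, we have $\E\|\bar\xi\|_0^2\le C/n$. This proves the bound for $\hat f$.

Up to a term that does not depend on $q$,
\[
DL_n(q;\hat f)=\tfrac{\sigma^2}2\ip{\bar L_c}{(q-J')^2}-2\ip\zeta{q-J'},\qquad
\zeta(y)=\bar\Gamma(y,\hat f(y))-\tfrac{\sigma^2}2\bar L_c(y)J'(y).
\]
The derivation of \eqref{oracle} used no property of $\bar\xi$. So it applies to $\hat q-J'$, with $\frac{\sigma^2}2\bar L_c$ and $\zeta$ in place of $\bar L$ and $\bar\xi$.

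Let $\zeta^\circ$ be defined like $\zeta$, with $J$ in place of $\hat f$. By Proposition \ref{tanaka}, it is an average of i.i.d.\ centered functions. Their second moments are bounded by Lemma \ref{green}(iii), so $\E\|\zeta^\circ\|_0^2\le C/n$. Finally, $|\zeta-\zeta^\circ|\le|\hat f-J|$ pointwise. The bound for $\hat q$ now follows from the bound for $\hat f$.
\end{proof}

We call the classes \emph{rich} if both contain all continuous functions that are bounded by $R$ and piecewise linear on the uniform partition of $I$ into $\lceil\sqrt n\rceil$ cells. Clipped ReLU networks with one hidden layer of width at least $\lceil\sqrt n\rceil$ are an example. By Lemma \ref{control}(i), the right side in Theorem \ref{twonet} is $O(1/n)$ for rich classes. Then $\tilde f(x)=\bar Y_0+\int_{x_0}^x\hat q$ satisfies
\[
\E\|\tilde f-J\|_{H^1(I)}^2\le C/n,
\]
which is to be compared with Theorem \ref{lower}. On $\mathcal M_\beta$ the same rate is available in $H^1(\R_+)$. Indeed, the coefficients outside $I$ are then known, so $J$ is determined there by $J(\ell_0)$ and $J(\ell_1)$.

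\begin{rem}
The second network of \cite{BGMW} is trained with a Bismut--Elworthy--Li weight. We do not use that target, because it is biased once the process is killed at ruin. For $b=0$, $\sigma=1$ and $r=1$ the weight is $W_t/t$, and optional stopping gives $\E_x[W_t\one_{\{\tau>t\}}]=x\PP_x(\tau\le t)$. Since $\PP_x(\tau\le t)\le\min(1,t/x^2)$, the discounted target has mean
\[
x\int_0^\infty e^{-ct}\,\PP_x(\tau\le t)\,\frac{dt}t=O\big(x\ln(1/x)\big)\qquad(x\downarrow0),
\]
whereas $J'(0)=\sqrt{2/c}$.
\end{rem}

\section{Policy Update}

We now pass from estimation to control. With one network, the policy that follows $p$ is $\hat f'$. The next theorem shows that this step has an error floor, however good $p$ is and however it was obtained. In particular, further iterations cannot remove the floor.

\begin{thm}\label{floor}
Let Assumption \ref{drifts} hold, and let $\D=I$ and $R\ge R_0$. There is $\kappa>0$ with the following property. For each $n$ let $p$ be a random policy with $|p|\le R$, whose law may depend on $\mu$ in any way. Let $\hat f$ be an ML-estimator whose loss is formed from $n$ fresh trajectories under $p$, and suppose $|\hat f'|\le R$. Then
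\[
\lim_{n\to\infty}\ \sup_{\mu\in\mathcal M_\beta}\PP_\mu\Big(\Gap(p)+\Gap(\hat f')+|\hat f(x_0)-V(x_0)|^2\ge\kappa\,n^{-\frac{2\beta+2}{2\beta+3}}\Big)=1 .
\]
\end{thm}

\begin{proof}
Let $V_0$ be the optimal value under $\mu_0$, and take the model of $\mu_0$ with the policy $V_0'$ as the reference. By \eqref{ode} and Lemma \ref{control}(iii), $V_0$ solves
\begin{equation}\label{hjb}
\tfrac{\sigma^2}2v''+\mu v'+F(v')-cv=0\qquad\text{on }I
\end{equation}
with $\mu=\mu_0$. So $V_0$ is smooth on $I$. If it were constant there, it would equal $F(0)/c$. This is impossible, since $r\le F(0)$ by convexity, $F(0)>0$ because $a>1$, and ruin has positive probability.

Choose $I_0$ on which $V_0'$ does not vanish. Let $\mu_\theta=\mu_0$ outside $I_0$, and
\begin{equation}\label{mutheta2}
\mu_\theta=\mu_0-\frac{\frac{\sigma^2}2w_\theta''+\mu_0w_\theta'+F(V_0'+w_\theta')-F(V_0')-cw_\theta}{V_0'+w_\theta'}\qquad\text{on }I_0 .
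\end{equation}
Then $V_\theta=V_0+w_\theta$ solves \eqref{hjb} with $\mu=\mu_\theta$, and it equals $V_0$ outside $I_0$. It is therefore the value of the policy $V_\theta'$ under $\mu_\theta$. By Lemma \ref{control}(iii) it is the optimal value. We have
\[
F(V_0'+w_\theta')-F(V_0')=w_\theta'\int_0^1F'(V_0'+tw_\theta')dt,
\]
and the integral is bounded in $C^\beta(I)$. Hence the three estimates of $\mu_\theta-\mu_0$ in the proof of Theorem \ref{lower} remain valid.

Let $p$ be a deterministic policy with $|p|\le R$ and $\Gap(p)\le(mu)^2$ under $\mu_\theta$. By \eqref{gapbound}, \eqref{bumps} and \eqref{scales},
\[
\|p-V_0'\|_0\le Cmu\le Cm^{-2},\qquad\|J^p-V_\theta\|_1\le C(mu)^2\le Cu/m .
\]
The functions $F'(z)$ and $F(z)-zF'(z)$ are Lipschitz on $[-R,R]$. So the model of $(\mu_\theta,p)$ satisfies \eqref{H}, with $K$ independent of $\eta$ and $p$. Fix $\eta\le\eta_0$ so small that every $\mu_\theta$ lies in $\mathcal M_\beta$.

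Let $S$ be the complement of the event in the theorem. By \eqref{gapbound},
\[
\|\hat f-V\|_1^2\le C\big(\Gap(\hat f')+|\hat f(x_0)-V(x_0)|^2\big).
\]
If $\kappa$ is small, then under $\mu_\theta$ the event $S$ implies both $\Gap(p)\le(mu)^2$ and $\|\hat f-V_\theta\|_1\le\eta^2mu$.

For each $\theta$ with $\PP_{\mu_\theta}(S)>0$, fix a realization of everything that precedes the fresh sample, such that the conditional probability of $S$ is at least $\PP_{\mu_\theta}(S)$. This fixes a policy $p_\theta$ with $\Gap(p_\theta)\le(mu)^2$. For the remaining $\theta$ take $p_\theta=V_\theta'$ and the empty event. Apply Proposition \ref{key} to the models of $(\mu_\theta,p_\theta)$ and the events $S\cap\{\hat\imath=i\}$, and sum over $i$. We obtain
\[
2^{-m}\sum_\theta\PP_{\mu_\theta}(S)\le Cm^{1/30-1/20}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{rem}
(i) If the penalties are invariant under the addition of constants, Remark \ref{bias} and \eqref{gapbound} show that the term $|\hat f(x_0)-V(x_0)|^2$ can be dropped. In the worst case, one of two consecutive policies then has a gap of order at least $\eps_n^2$.

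(ii) The floor is not caused by a poor choice of $p_{\rm out}$. If $V_0$ solves the equation \eqref{hjb} on all of $\R_+$, then so does each $V_\theta$, with drift $\mu_\theta$. For the drifts used in the proof, the learner has then been given the optimal policy of the unrestricted problem outside $I$.
\end{rem}

With two networks, we start from any policy $p_0$ with $|p_0|\le R$. At step $k$ we draw $n_k$ fresh trajectories under $p_k$. We compute $\hat f$ and $\hat q$ as in \S5, with classes that are rich for $n_k$, and set $p_{k+1}=\hat q$. The reported value $\hat v_k$ is the average return $\bar Y_0$ of that sample.

\begin{thm}\label{PI}
Let $R\ge R_0$. There are $\vartheta\in(0,1)$ and $C$ such that the following hold for every Borel drift with $|\mu|\le K$.

(i) If $n_k=n\ge2$ for all $k$, then for $k\ge C\ln n$,
\[
\E\big[\Gap(p_k)+\Gap(p_{k+1})+|\hat v_k-V(x_0)|^2\big]\le C/n .
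\]

(ii) If $n_k=\lceil\vartheta^{-k/2}\rceil$, then $\E\Gap(p_{k+1})\le C/N$, where $N=n_0+\dots+n_k$ is the total number of trajectories used.
\end{thm}

\begin{proof}
Let $|p|,|q|\le R$, and put $z=(J^p)'$. Apply Lemma \ref{control}(ii) to the pairs $(p,p^*)$ and $(p,q)$, and use Lemma \ref{green}(ii). This gives
\[
\Gap(p)\le C\int_IB(z,p),\qquad\Gap(p)-\Gap(q)\ge\kappa\int_IB(z,p)-C\|q-z\|_0^2 .
\]
Hence $\Gap(q)\le\vartheta\Gap(p)+C\|q-z\|_0^2$ for some $\vartheta\in(0,1)$. By Theorem \ref{twonet}, applied conditionally on the past,
\[
\E\Gap(p_{k+1})\le\vartheta\,\E\Gap(p_k)+C/n_k .
\]
Gaps and returns are uniformly bounded, so we also have $\E|\hat v_k-V(x_0)|^2\le C/n_k+C\,\E\Gap(p_k)$. Part (i) follows by iteration. In (ii), iteration gives $\E\Gap(p_{k+1})\le C\vartheta^{k/2}$, while $N\le C\vartheta^{-k/2}$.
\end{proof}

\begin{rem}
The order $1/N$ is optimal. In \eqref{mutheta2} take $m=1$, and replace $w_\theta$ by $\pm N^{-1/2}\psi_1$. For large $N$ this gives two drifts in $\mathcal M_\beta$ at uniform distance $O(N^{-1/2})$, whose optimal policies are at $L^2$ distance at least $\kappa N^{-1/2}$. By Girsanov's theorem and Lemma \ref{green}(iv), the two laws of $N$ trajectories have bounded relative entropy, even when the policies are chosen adaptively. Le Cam's two-point bound \cite[Theorem 2.2]{Tsy} and \eqref{gapbound} then show that any output policy bounded by $R$ has expected gap at least $\kappa/N$ under one of the two drifts.
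\end{rem}

\section{Appendix}

\subsection{Proof of Lemma \ref{green}}

We use the classical description of scalar diffusions in \cite[Ch.~II]{BoS}, and check that the constants are uniform in $b$. Here $\nu>0$ may be any fixed number.

The equation in (i) is the resolvent equation, and uniqueness follows from It\^o's formula. Clearly $\|v\|_\infty\le\|\phi\|_\infty/\nu$. Every unit interval contains a point where $|v'|\le2\|v\|_\infty$. Gronwall's inequality then bounds $v'$, and the equation bounds $v''$.

Let $\varphi_+$ and $\varphi_-$ be the increasing and decreasing fundamental solutions of $\mathcal A\varphi=\nu\varphi$, with $\varphi_+(0)=0$. Put $k_\pm=|\varphi_\pm'/\varphi_\pm|$. If $T_y$ is the hitting time of $y$, then $H(x,y)=\E_x[e^{-\nu T_y};T_y<\tau]$ equals $\varphi_+(x)/\varphi_+(y)$ for $x\le y$, and $\varphi_-(x)/\varphi_-(y)$ for $x\ge y$. Moreover,
\[
G_\nu(x,y)=\frac{2H(x,y)}{\sigma^2\big(k_+(y)+k_-(y)\big)} .
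\]
By pathwise comparison, $H$ lies between its values for the constant drifts $K$ and $-K$. Taking one-sided derivatives at $x=y$, we see that $k_\pm$ do too. Thus $\kappa\le k_-\le C$ and $H(x,y)\le e^{-\kappa|x-y|}$ everywhere. Also $k_+\le C$ on $I$, and $H\ge\kappa$ on $I\times I$. The functions $k_\pm$ solve Riccati equations with bounded coefficients, so they are Lipschitz on $I$. This proves (ii), together with the bound $G_\nu(x,y)\le Ce^{-\kappa|x-y|}$.

Kac's moment formula \cite{FP} gives $\E_{x_0}L_\nu(y)^2=2G_{2\nu}(x_0,y)G_\nu(y,y)$, and (iii) follows. Finally, let $\mathfrak s$ be the scale function with $\mathfrak s(0)=0$. For $y\in I$, the undiscounted Green function is at most $2\mathfrak s(y)/(\sigma^2\mathfrak s'(y))\le C$. Hence $\sup_x\E_x\int_0^\tau h(X_t)dt\le C\|h\|_{L^1}$, and Kac's formula gives (iv). \qed

\subsection{Proof of Lemma \ref{coupling}}

We use \cite[Theorem 1.1]{Zhai}. It states that if $U_1,\dots,U_n$ are i.i.d.\ centered vectors in $\R^d$ with covariance $\Sigma$ and $|U_k|\le A$ almost surely, then the quadratic Wasserstein distance satisfies
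\begin{equation}\label{zhai}
\mathcal W_2\Big(n^{-1/2}\sum_kU_k,\ N(0,\Sigma)\Big)\le\frac{5\sqrt d\,A\,(1+\ln n)}{\sqrt n}.
\end{equation}
We identify the range of $\Pi$, with the Hilbert norm $\|\cdot\|_{-1}$, with the Euclidean space $\R^d$. Let $\xi_\theta$ and $\xi_0$ be the noise functionals built from $(r_\theta,J_\theta)$ and from $(r_0,J_0)$. Both can be evaluated on any path. Let $\Sigma_\theta$ and $\Sigma_0$ be the covariances of $\Pi\xi_0$ under $\PP_\theta$ and under the reference law $\PP_0$. Thus $\mathcal N=N(0,\Sigma_0)$.

\emph{Step 1: approximation by $N(0,\Sigma_\theta)$.} Since $\E_\theta\xi_\theta=0$,
\[
\xi_\theta=(1-\Pi)\xi_\theta+\Pi\big[\xi_\theta-\xi_0-\E_\theta(\xi_\theta-\xi_0)\big]+\Pi\big[\xi_0-\E_\theta\xi_0\big].
\]
Each term is centered, so its mean square is unchanged when we pass to the normalized sum over the sample. By \eqref{proj}, the bound $|\xi_\theta|\le CL$ and Lemma \ref{green}(iii), the first term has mean square $\|\cdot\|_{-1}$-norm at most $Cm^{-16/5}$. For the second,
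\[
\|\Pi(\xi_\theta-\xi_0)\|_{-1}\le C\|\xi_\theta-\xi_0\|_{L^1}\le C\int_0^\tau|r_\theta-r_0|(X_t)dt+C\sup_\D|J_\theta-J_0| .
\]
By \eqref{H} and Lemma \ref{green}(iv), its mean square is at most $Cm^{-4}$. The third term is bounded by $C$, so \eqref{zhai} applies. Since $n\ge m^5$, the squared Wasserstein distance is at most
\[
Cm^{17/10}m^{-5}\ln^2m\le Cm^{-16/5}.
\]
Altogether, the sample can be coupled with $Z_\theta\sim N(0,\Sigma_\theta)$ so that
\begin{equation}\label{first}
\E\|\sqrt n\,\bar\xi_\theta-Z_\theta\|_{-1}^2\le Cm^{-16/5}.
\end{equation}

\emph{Step 2: comparison of the covariances.} Under $\PP_0$ put
\[
h=\frac{b_\theta-b_0}\sigma,\qquad M=\int_0^\tau h(X_t)dW_t,\qquad Q=\int_0^\tau h(X_t)^2dt,\qquad\Lambda=e^{M-Q/2}.
\]
By \eqref{H} and Lemma \ref{green}(iv), $\E_0Q^k\le k!(C/m^2)^k$. So every fixed exponential moment of $Q$ is bounded for large $m$. By Novikov's criterion, $\Lambda$ is the density of $\PP_\theta$ with respect to $\PP_0$ for one path. By the Cauchy--Schwarz inequality, every fixed moment of $\Lambda$ is bounded. Since $|\Lambda-1|\le(|M|+Q)(1+\Lambda)$, the Burkholder--Davis--Gundy inequality gives, for each fixed $k$ and large $m$,
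\[
\|\Lambda-1\|_{L^k(\PP_0)}\le C_k/m .
\]

Let $\chi$ be the component of $\Pi\xi_0$ along a unit vector of $\R^d$, and put $v=\E_0\chi^2$. We have $\E_0\chi=0$ and $|\chi|\le C$. Hence $(\E_\theta\chi)^2\le Cm^{-2}v$. H\"older's inequality with $k=120$ gives
\[
|\E_\theta\chi^2-v|\le Cm^{-1}v^{1-1/120}\le Cm^{-19/20}(v+m^{-6}).
\]
Put $\Sigma^+=\Sigma+m^{-6}{\rm Id}$. These bounds show that the eigenvalues $t_j$ of $(\Sigma_0^+)^{-1}\Sigma_\theta^+$ are $1+O(m^{-19/20})$. The relative entropy of $N(0,\Sigma_\theta^+)$ with respect to $N(0,\Sigma_0^+)$ is therefore
\[
\tfrac12\sum_{j=1}^d(t_j-1-\ln t_j)\le Cm^{17/10}m^{-19/10}=Cm^{-1/5}.
\]
By Pinsker's inequality, these two Gaussian vectors can be coupled so as to coincide with probability at least $1-Cm^{-1/10}$.

Passing between $N(0,\Sigma)$ and $N(0,\Sigma^+)$ costs a mean square error of $dm^{-6}\le Cm^{-4}$. We glue these couplings to the one in \eqref{first}. This gives $Z\sim\mathcal N$ such that, outside an event of probability at most $Cm^{-1/10}$, the distance $\|\sqrt n\,\bar\xi_\theta-Z\|_{-1}$ is bounded by a random variable of mean square at most $Cm^{-16/5}$. Markov's inequality at the level $m^{-31/20}$ proves the first assertion.

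\emph{Step 3: the occupation density.} Let $\rho_\theta=\E_\theta L$. Take $\phi\in H^1(\D)$, and let $v$ be the solution in Lemma \ref{green}(i) for the drift $b_0$ and $\nu=2c$. The resolvent identity gives
\[
\ip{\rho_\theta-\rho_0}\phi=\int_I(b_\theta-b_0)\,\rho_\theta\,v' .
\]
By Lemma \ref{green} and \eqref{sob}, the restriction of $\rho_\theta v'$ to $I$ has an extension to $\D$ with $H^1$ norm at most $C\|\phi\|_1$. Hence
\[
\|\rho_\theta-\rho_0\|_{-1}\le C\|b_\theta-b_0\|_{-1}\le Cm^{-2}.
\]
Finally, $\|L\|_{-1}\le C$, so $\E_\theta\|\bar L-\rho_\theta\|_{-1}^2\le C/n\le Cm^{-5}$. Markov's inequality gives the second assertion. \qed

\end{document}
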